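\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}

\title{How far can the hyperbolic approximation be improved?\\
Cell-probe bounds for numerical polynomial evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a complex polynomial of degree $d$ with $\|f\|_1\le1$, and let $\log_2 d\le m\le d$. Moroz's hyperbolic approximation stores $f$ in $O(dm)$ bits. It returns $f(x)$ within $2^{-m}$, for $x$ in the unit disk, after reading one block of $O(m^2)$ bits. We study how far this can be improved in the cell-probe model, where only memory accesses are counted.

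We prove that a data structure with $Ldm$ bits, $L\ge 1$, whose queries read $t$ cells of $w$ bits, satisfies $t^2w\log(2L)=\Omega(m^2)$, even if it is adaptive and randomized. So in space $O(dm)$ the hyperbolic approximation minimizes, up to a constant factor, the number of blocks read times the number of bits read. In the same space, with words of $m$ bits, $\Omega(\sqrt m)$ probes are necessary.

We then construct a data structure with $O(dm)$ words of $m$ bits and only $O(m^{3/4})$ probes per query. Any structure of that size that reads a bounded number of blocks must read $\Omega(m/\log m)$ words. Finally, for the analogous problem in degree less than $m$ over $\F_2[T]/(T^m)$, we show that the lower bound holds and that, in quasi-polynomial space, it is tight up to logarithmic factors for every $w\le m^2$. Over $\C$, a gap remains between the exponents $1/2$ and $3/4$.
\end{abstract}

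\section{Introduction}

A polynomial that has to be evaluated many times is worth preprocessing. Moroz~\cite{Mor21} showed how to do this numerically, for degree $d$ and accuracy $2^{-m}$. His \emph{hyperbolic approximation} covers the unit disk with $O(d/m)$ disks and stores a polynomial of degree $O(m)$ for each of them. It led to the first multipoint evaluation algorithm with bit complexity quasi-linear in $dm$, and to a fast root finder.

A single query to this data structure fetches a whole local polynomial. It thus reads about $m$ numbers of $m$ bits to produce one such number. The same count appears in the floating-point version of Imbach and Moroz~\cite{IM23}. It also appears in the nonuniform fast Fourier transform~\cite{DR93}, where accuracy $\varepsilon$ is obtained by combining $O(\log(1/\varepsilon))$ stored samples. This suggests the following question.

\begin{quote}
If a polynomial may be preprocessed in any way, how much of the memory must be read to evaluate it at one point with error $2^{-m}$?
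\end{quote}

We give an unconditional lower bound, which the hyperbolic approximation matches when the number of memory accesses is bounded (Sections~\ref{sec:introlower} and~\ref{sec:lower}). We then show that scattered accesses and a larger memory allow a polynomial improvement (Sections~\ref{sec:introupper} and~\ref{sec:upper}). Last, we show that the lower bound is essentially exact in characteristic two (Sections~\ref{sec:introtwo} and~\ref{sec:two}).

\subsection{The model}

We write $\D$ for the closed unit disk, $\|f\|_1$ for the sum of the moduli of the coefficients of $f$, and $\log$ for the logarithm in base $2$.

\begin{Definition}
In the problem $\mathrm{Eval}(d,m)$, an input is a polynomial $f$ of degree at most $d$ with $\|f\|_1\le1$, and a query is a point $x\in\D$. The coefficients of $f$ and the point $x$ belong to $2^{-2m-3}\Z[i]$. An answer $y\in\C$ is correct if $|y-f(x)|\le2^{-m}$.
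\end{Definition}

We use the cell-probe model~\cite{Yao81}, in which computation is free.

\begin{Definition}
Let $S,w,t$ be positive integers. An \emph{$(S,w,t)$ data structure} stores $S$ cells of $w$ bits, which are an arbitrary function of the input and of a random string. The query algorithm knows the query and the random string. It reads at most $t$ cells, possibly adaptively, and returns an answer. For every input and every query, the answer must be correct with probability at least $2/3$.
\end{Definition}

A lower bound on $t$ is a lower bound on the query time of any machine with words of $w$ bits. In the hyperbolic approximation $Sw=O(dm)$. One can take either $t=1$ and $w=O(m^2)$, or $t=O(m)$ and $w=m$.

\subsection{Results}

\subsubsection{Lower bound}\label{sec:introlower}

\begin{Theorem}\label{thm:lower}
Let $\log d\le m\le d$ and $L\ge1$. Every $(S,w,t)$ data structure for $\mathrm{Eval}(d,m)$ with $Sw\le Ldm$ satisfies
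\[
t^2\,w\,\log(2L)\ \ge\ \frac{m^2}{16000}.
\]
\end{Theorem}

In space $O(dm)$ this gives $t=\Omega(m/\sqrt w)$, while the size of the answer gives only $t=\Omega(m/w)$. For $w=m$ we get $t=\Omega(\sqrt m)$. Constant query time with $w=m$ requires $L=2^{\Omega(m)}$. The range of $m$ includes $m=\lceil\log d\rceil$, which after scaling is the case of coefficients of bounded modulus and constant absolute error.

The bound is attained by the hyperbolic approximation, and for larger $L$ by subdividing its disks.

\begin{Corollary}\label{cor:blocks}
Let $\log d\le m\le d$ and $L\ge1$. Consider a data structure for $\mathrm{Eval}(d,m)$ whose memory is a string of at most $Ldm$ bits. If each query reads at most $q$ blocks of consecutive bits, and at most $B$ bits in total, then
\[
qB=\Omega\bigl(m^2/\log(2L)\bigr).
\]
Conversely, for $L\le2^m$ there is a deterministic data structure with $O(Ldm)$ bits, $q=1$ and $B=O(m^2/\log(2L))$.
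\end{Corollary}

The case $q=1$ contains every piecewise approximation on a fixed covering, whatever the shape of the pieces and whatever is stored for each of them.

\begin{Remark}
These bounds concern queries that are answered one at a time. They do not apply to the amortized cost of $d$ points that are given together.
\end{Remark}

Earlier lower bounds for polynomial evaluation concern exact evaluation over a finite field $\F$. Miltersen~\cite{Mil95} proved $t=\Omega(\log|\F|/\log S)$. Larsen~\cite{Lar12} improved this to $t=\Omega(\log|\F|/\log(Sw/(d\log|\F|)))$ for $|\F|\ge d^{1+\Omega(1)}$. Both bounds are capped by the cost of reading the whole polynomial. Larsen's proof uses cell sampling~\cite{Sie04,PTW10}, together with the fact that any $d+1$ values determine $f$. This fact has no numerical counterpart, since the values at nearby points carry almost the same information. We know of no earlier cell-probe lower bound for the numerical problem beyond the size of the answer.

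\paragraph{Main idea of the proof of Theorem~\ref{thm:lower}.}
Keep each cell with probability about $1/L$. On average a fraction $2^{-j}$ of the queries can still be answered, where $j\approx t\log(2L)$. These queries may all lie in a small part of the disk, and then they say little about $f$. To spread them out, we take about $dj/m$ short arcs on the unit circle, and in each arc we also keep the cells read by one random query. A change of measure shows that, in most arcs, a fraction $2^{-O(j)}$ of the queries is now answered correctly. This step is the planting trick~\cite{AC08}, in the form used in~\cite{MNSZ22} for the spread lemma. A Vandermonde estimate shows that these answers reveal $\Omega(m^2/j)$ bits about $f$ per arc. The sampled cells are too few to account for this information, so $tw=\Omega(m^2/j)$.

\subsubsection{A data structure with fewer probes}\label{sec:introupper}

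With words of $m$ bits, Corollary~\ref{cor:blocks} says that a piecewise approximation reads $\Omega(m/\log(2L))$ words. This has the same shape as Larsen's bound, so one might expect it to hold for all data structures. It does not.

\begin{Theorem}\label{thm:upper}
Let $1\le L\le m\le d$. There is a deterministic data structure for $\mathrm{Eval}(d,m)$ with $O(Ld)$ cells of $m$ bits, whose queries read $O(m/L^{1/4})$ cells non-adaptively. In particular, $O(m^{3/4})$ probes suffice with $O(dm)$ cells.
\end{Theorem}

For example, let $m=2\lceil\log d\rceil$ and allow $O(d\log d)$ words. Evaluation over a field with $2^m$ elements needs $\Omega(\log d/\log\log d)$ probes by~\cite{Lar12}, while numerical evaluation needs only $O(\log^{3/4}d)$. Theorem~\ref{thm:upper} counts probes, and we claim no bound on the running time of its query algorithm.

The closest earlier construction is that of Kedlaya and Umans~\cite{KU11}, whose modular technique was adapted to numerical multipoint evaluation in~\cite{GHHKS23}. It splits its operands into residues of logarithmic size and makes a look-up for each residue. This lowers the number of bits read, but for operands of $m$ bits the number of look-ups stays at least $m^{1-o(1)}$. Storing derivatives to save look-ups is an idea from private information retrieval and multiplicity codes~\cite{WY07,KSY14}. It was applied to polynomial evaluation in small characteristic in~\cite{BGKM22}.

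\paragraph{Main idea of the proof of Theorem~\ref{thm:upper}.}
Let $\nu\approx L^{1/4}$ and $s\approx m/\nu^2$. We scale each local polynomial of the hyperbolic approximation to an integer polynomial. For each prime $p\approx\nu^3$ and each residue $a$ modulo $p$, we store its first $2s$ Taylor coefficients at $a$, modulo $p^s$. Given a query $z$, we choose an irreducible integer polynomial $Q$, of degree and bit size $O(\nu)$, with $|Q(z)|\le2^{-\nu^2/2}$. We read the records at pairs $(p,a)$ for which $p$ divides $Q(a)$. By a norm computation, two candidates that agree on these records differ by a multiple of $Q^s$, and such a multiple is negligible at $z$.

\subsubsection{Characteristic two}\label{sec:introtwo}

Computing modulo $T^m$ is the non-archimedean analogue of computing with error $2^{-m}$. In that setting we can close the gap between the lower and the upper bound.

\begin{Theorem}\label{thm:two}
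Let $m\ge2$ and $R=\F_2[T]/(T^m)$. Consider the problem of storing $f\in R[X]$ of degree less than $m$, and returning $f(x)$ on the query $x\in R$.
\begin{enumerate}
\item[(a)] Every $(S,w,t)$ data structure with $Sw\le Lm^2$, where $L\ge1$, satisfies $t^2w\log(2L)\ge m^2/16000$.
\item[(b)] For every $1\le w\le m^2$, there is a deterministic data structure with $Sw=2^{O(\log^2m)}$ and $t=O(m\log^2m/\sqrt w)$.
\end{enumerate}
\end{Theorem}

In the space allowed in (b), the optimal number of probes is therefore $m/\sqrt w$ up to a power of $\log m$. Over $\C$, with $O(dm)$ words of $m$ bits, we only place it between $\Omega(\sqrt{m/\log m})$ and $O(m^{3/4})$. A polynomially better lower bound that tolerates quasi-polynomial $L$ would have to use a property of $\C$ that fails in characteristic two.

\paragraph{Main idea of the proof of Theorem~\ref{thm:two}.}
Part (a) follows the proof of Theorem~\ref{thm:lower}, with residue classes in place of arcs. For (b), let $s\approx\sqrt w$ be a power of two. The Frobenius map, used as in Bernstein's composition algorithm~\cite{Ber98}, reduces the query to $s^2$ evaluations at precision $m/s$, all at the same point. We perform these by the method of~\cite{Uma08,KU11}. Since the point is the same, the $s^2$ tables are read at the same addresses and can share their cells.

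\section{Preliminaries}

\subsection{Notations}

The closed disk of center $c$ and radius $r$ is $D(c,r)$. For a polynomial $h$ we let $h^{[j]}=h^{(j)}/j!$, which has integer coefficients if $h$ does. All the constants implied by $O$ and $\Omega$ are absolute.

\subsection{The hyperbolic approximation}

We use Moroz's construction with parameter $m+3$, in the following form.

\begin{Proposition}[{\cite[Theorem~1 and Section~3.1]{Mor21}}]\label{pro:moroz}
Let $1\le m\le d$. There is a set of $O(d/m)$ affine maps $\varphi$, depending only on $d$ and $m$, such that the disks $\varphi(\D)$ cover $\D$ and the following holds. For every $f$ of degree at most $d$ with $\|f\|_1\le1$, and every $\varphi$, there is a polynomial $g_\varphi$ with
\[
\deg g_\varphi\le m+2,\qquad \|g_\varphi\|_1\le2^{m+1},\qquad \|f\circ\varphi-g_\varphi\|_1\le2^{-m-1}.
\]
\end{Proposition}

\subsection{Integer polynomials and primes}

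Let $A\in\Z[X]$ be nonzero, with leading coefficient $c$ and roots $\theta$. Its Mahler measure is $M(A)=|c|\prod_\theta\max(1,|\theta|)$. We call $\sigma(A)=\deg A+\log M(A)$ the \emph{size} of $A$.

\begin{Proposition}[{see \cite[Appendix~A]{Bug04}}]\label{pro:mahler}
We have $\sigma(AB)=\sigma(A)+\sigma(B)$ and $1\le M(A)\le\|A\|_1\le2^{\sigma(A)}$.
\end{Proposition}

We also use Chebyshev's estimate: for $P\ge2$, the number $N(P)$ of primes in $(P,2P]$ is $\Theta(P/\log P)$.

\section{Lower bound}\label{sec:lower}

\subsection{Cell sampling with planted queries}

The first lemma applies to any problem with finitely many inputs and queries. Fix distributions $\mu_0,\dots,\mu_{K-1}$ on the queries, and let $y$ be a function from queries to answers. We say that an input $f$ is \emph{$\rho$-close} to $y$ if, for at least $3K/5$ indices $k$,
\[
\mu_k\{x: y(x)\text{ is a correct answer for $f$ and $x$}\}\ge\rho .
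\]

\begin{Lemma}\label{lem:sampling}
Suppose that the problem has an $(S,w,t)$ data structure. Let $0<\eta<1$ and $\rho=\eta^t/60$. Suppose that there is a random input which, for every fixed $y$, is $\rho$-close to $y$ with probability at most $2^{-H}$. Then
\[
16\eta Sw+Ktw\ge H-4.
\]
\end{Lemma}

\begin{proof}
First fix the input $f$ and the random string $\omega$. Let $\Pi_x$ be the set of cells read on the query $x$, and let $G$ be the set of queries that are answered correctly. For a set $Y$ of cells, put
\[
Z_k(Y)=\mu_k\{x\in G:\Pi_x\subseteq Y\}.
\]
Let $W$ contain each cell independently with probability $\eta$, and draw $x_k$ from $\mu_k$, all independently. If $\Pi\subseteq Y$, then $\Pr[W\cup\Pi=Y]=\eta^{-|\Pi|}\Pr[W=Y]$. Hence
\[
\Pr[x_k\in G\text{ and }W\cup\Pi_{x_k}=Y]\le\eta^{-t}Z_k(Y)\Pr[W=Y].
\]
Summing over the sets $Y$ with $Z_k(Y)<\rho$, we get
\[
\Pr[x_k\in G\text{ and }Z_k(W\cup\Pi_{x_k})<\rho]\le1/60.
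\]

Now let $f$ and $\omega$ be random as well, and put $Y=W\cup\Pi_{x_0}\cup\dots\cup\Pi_{x_{K-1}}$. We have $\Pr[x_k\in G]\ge2/3$, and $Z_k$ is monotone. So $Z_k(Y)\ge\rho$ with probability at least $2/3-1/60=13/20$. The fraction of indices $k$ with $Z_k(Y)\ge\rho$ is thus at least $3/5$ with probability at least $(13/20-3/5)/(2/5)=1/8$.

Let $y(x)$ be the answer of the data structure if $\Pi_x\subseteq Y$, and a default value otherwise. We have shown that $f$ is $\rho$-close to $y$ with probability at least $1/8$. By Markov's inequality, $|W|\le16\eta S$ with probability at least $15/16$. We can therefore fix $\omega$, $W$ and the $x_k$ so that $|W|\le16\eta S$, and so that $f$ is $\rho$-close to $y$ with probability at least $1/16$ over $f$.

With these choices, $y$ is determined by the contents of the cells in $W$ and by the sequences of values read on the queries $x_k$. Indeed, the addresses in $\Pi_{x_k}$ are recovered by simulating the query $x_k$, and then $y(x)$ is recovered by simulating the query $x$. So there are at most $2^{16\eta Sw+Ktw}$ possible functions $y$. A union bound gives $1/16\le2^{16\eta Sw+Ktw-H}$.
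\end{proof}

\subsection{Properties of random polynomials}

Let $r$ and $K$ be positive integers with $n=rK\le d$. We consider the $K$ arcs
\[
x_k(u)=e^{i\pi(2k+u)/K},\qquad 0\le u\le1,\quad 0\le k<K,
\]
and we place $r$ nodes on each. For $\mathbf u=(u_{k,l})\in[0,1]^{K\times r}$, let $\Delta(\mathbf u)$ be the squared modulus of the Vandermonde determinant of the $n$ nodes $x_k(u_{k,l})$. It is the product of the distances over all ordered pairs of nodes. Vandermonde matrices with clustered nodes are studied in super-resolution, see for instance~\cite{BDGY20}. We need only their determinant, which can be estimated directly.

\begin{Lemma}\label{lem:vandermonde}
We have $\displaystyle\Delta(\mathbf u)\ge K^ne^{-5nr}\prod_{k}\prod_{l\ne l'}|u_{k,l}-u_{k,l'}|$, where the pairs $(l,l')$ are ordered.
\end{Lemma}

\begin{proof}
Let $\psi(v)=\ln|2\sin(\pi v/K)|$. The logarithm of the distance between $x_k(u)$ and $x_{k'}(u')$ is $\psi(k-k'+h)$, where $h=(u-u')/2$ satisfies $|h|\le1/2$.

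Let $a$ be an integer at distance $\langle a\rangle\ge1$ from $K\Z$. For $|v-a|\le1/2$ we have $|\sin(\pi v/K)|\ge\langle a\rangle/K$, and so $|\psi''(v)|\le\pi^2/\langle a\rangle^2$. Taylor's formula gives
\[
\psi(a+h)\ge\psi(a)+h\psi'(a)-\frac{\pi^2}{8\langle a\rangle^2}.
\]
Moreover,
\[
\sum_{a=1}^{K-1}\psi(a)=\ln K,\qquad\sum_{a=1}^{K-1}\psi'(a)=0,\qquad\sum_{a=1}^{K-1}\frac{\pi^2}{8\langle a\rangle^2}\le\frac{\pi^4}{24}<5.
\]
We sum the Taylor bound over all ordered pairs of nodes in different arcs. The linear terms cancel, because the coefficient of each $u_{k,l}$ is a multiple of $\sum_a\psi'(a)$. These pairs thus contribute a factor at least $(Ke^{-5})^{Kr^2}$ to $\Delta(\mathbf u)$.

Two nodes of the same arc are at distance at least $|u-u'|/K$, and there are $Kr(r-1)$ such ordered pairs. The total exponent of $K$ is $Kr^2-Kr(r-1)=n$.
\end{proof}

Let $f$ have degree less than $n$, with independent coefficients that are uniform in $D(0,1/n)$. Then $\|f\|_1\le1$. A tilde denotes the rounding of real and imaginary parts toward zero, to multiples of $2^{-2m-3}$. Our random input is $\tilde f$, and $\mu_k$ is the law of the rounding of $x_k(u)$ for $u$ uniform in $[0,1]$.

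\begin{Lemma}\label{lem:close}
Assume that $d\le2^m$, $0<\rho\le1$ and $r\log(2^{14}/\rho)\le m/10$. For every function $y$, the input $\tilde f$ is $\rho$-close to $y$ with probability at most $2^{-mn/10}$.
\end{Lemma}

\begin{proof}
Let $\varepsilon=2^{1-m}$. For $|x|=1$ we have $|f(x)-\tilde f(\tilde x)|\le2\sqrt2\,d\,2^{-2m-3}\le2^{-m}$. So if $y(\tilde x)$ is correct for $\tilde f$ and $\tilde x$, then $|f(x)-y(\tilde x)|\le\varepsilon$.

Fix a set $J$ of at least $3K/5$ indices. For $k\in J$, let $E_k$ be the set of $u\in[0,1]$ such that $x=x_k(u)$ satisfies $|f(x)-y(\tilde x)|\le\varepsilon$. For $k\notin J$, let $E_k=[0,1]$. We bound the probability that all the $E_k$ have measure at least $\rho$, by estimating in two ways the random variable
\[
\Phi=\int_{E_0^r\times\dots\times E_{K-1}^r}\Delta(\mathbf u)\,d\mathbf u .
\]

Fix $\mathbf u$ with $\Delta(\mathbf u)\ne0$. The linear map from the coefficients of $f$ to its $n$ values at the nodes has real Jacobian $\Delta(\mathbf u)$. The density of these values is thus at most $(n^2/\pi)^n/\Delta(\mathbf u)$. If $\mathbf u$ is in the domain of integration, then $r|J|\ge3n/5$ of the values lie in prescribed disks of radius $\varepsilon$, and the others lie in $\D$. This has probability at most $n^{2n}\varepsilon^{6n/5}/\Delta(\mathbf u)$. By Fubini's theorem,
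\[
\E\,\Phi\le n^{2n}\varepsilon^{6n/5}.
\]

Next, let $E\subseteq[0,1]$ have measure $\lambda\ge\rho$. For any $u$, the mean of $\ln|u-u'|$ over $u'\in E$ is at least its mean over the interval of length $\lambda$ centered at $u$, which is $\ln(\lambda/(2e))$. By Jensen's inequality,
\[
\int_{E^r}\prod_{l\ne l'}|u_l-u_{l'}|\,du_1\cdots du_r\ge\lambda^r\Bigl(\frac\lambda{2e}\Bigr)^{r(r-1)}\ge\Bigl(\frac\rho{2e}\Bigr)^{r^2}.
\]
If all the $E_k$ have measure at least $\rho$, Lemma~\ref{lem:vandermonde} therefore gives $\Phi\ge K^n(\rho/(2e^6))^{nr}$.

We apply Markov's inequality, sum over the at most $2^K$ sets $J$, and use $n^2/K=nr$. The probability that $\tilde f$ is $\rho$-close to $y$ is at most
\[
2^K(nr)^n\varepsilon^{6n/5}\Bigl(\frac{2e^6}\rho\Bigr)^{nr}\le2^{-mn/5}\Bigl(\frac{32e^6}\rho\Bigr)^{nr}.
\]
Here we used $n\le2^m$, $2^K\le2^{nr}$, $r^n\le2^{nr}$ and $2^{6n/5}\le4^{nr}$. Since $32e^6<2^{14}$, the last factor is at most $2^{mn/10}$.
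\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Put
\[
\eta=\frac1{2^{14}L},\qquad\rho=\frac{\eta^t}{60},\qquad r=\Bigl\lfloor\frac m{400\,t\log(2L)}\Bigr\rfloor .
\]

\paragraph{The case $r=0$.}
We claim that $tw\ge m/4$. This is clear for $m\le4$. For $m>4$, consider the $2^{m-2}$ constant polynomials $j2^{2-m}$ with $0\le j<2^{m-2}$. For some random string, the query $x=0$ is answered correctly for two thirds of them. These answers are distinct, so $2^{tw}\ge2^{m-3}$, and the claim follows. Since $t\log(2L)>m/400$, we get $t^2w\log(2L)\ge m^2/1600$.

\paragraph{The case $r\ge1$.}
Now $m\ge400$. Let $K=\lfloor d/r\rfloor$ and $n=rK$, so that $d/2\le n\le d$. We have
\[
\log(2^{14}/\rho)\le20+t(14+\log L)\le34\,t\log(2L),
\]
and hence $r\log(2^{14}/\rho)\le m/10$. By Lemma~\ref{lem:close}, Lemma~\ref{lem:sampling} applies with $H=mn/10$. Since $16\eta Sw\le2^{-10}dm\le mn/50$, it gives
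\[
Ktw\ge\frac{mn}{10}-\frac{mn}{50}-4\ge\frac{mn}{20}.
\]
Thus $tw\ge mr/20$. We conclude with $r\ge m/(800\,t\log(2L))$. \qed

\subsection{Proof of Corollary~\ref{cor:blocks}}

For the lower bound we may assume $q\le B\le Ldm$, since $Ldm\ge m^2$. Cut the memory into cells of $w=\lceil B/q\rceil\le2B/q$ bits. After padding, it has at most $2Ldm$ bits. A block of $b$ bits meets at most $b/w+2$ cells, so a query reads at most $3q$ cells. Theorem~\ref{thm:lower} gives $18\,qB\log(4L)\ge m^2/16000$.

For the converse, let $g=g_\varphi$ be as in Proposition~\ref{pro:moroz}. We have $|g|\le2^{2m+3}$ on $D(0,2)$, so the Taylor coefficients of $g$ at any point of $\D$ have modulus at most $2^{2m+3}$. Let $\lambda=2\sqrt L$, and cover $\D$ with $O(L)$ disks of radius $1/\lambda$ centered in $\D$. For each of them, store in one block the first $\lceil(3m+6)/\log\lambda\rceil=O(m/\log(2L))$ Taylor coefficients of $g$ at its center, each within $2^{-m-3}$. On that disk, the truncation error and the rounding error are each at most $2^{-m-2}$. There are $O(Ld/m)$ blocks in total, each of $O(m^2/\log(2L))$ bits. \qed

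\section{A data structure with fewer probes}\label{sec:upper}

\subsection{Properties of integer polynomials that are small at a point}

The first two lemmas are classical in Diophantine approximation. They go back to Mahler and to Gelfond (see~\cite{Bug04}), and we prove the simple forms that we need. Let $\mathcal T$ be the set of points $z\in D(0,1/2)$ such that
\[
|A(z)|\ge2^{-10\sigma(A)^2}\quad\text{for every non-constant irreducible }A\in\Z[X].
\]

\begin{Lemma}\label{lem:typical}
The area of $\mathcal T$ is at least $\pi/8$.
\end{Lemma}

\begin{proof}
Let $A$ be irreducible, of degree $k\ge1$ and size $\sigma$, and let $\theta$ be a root of $A$ nearest to $z$. The other roots $\theta'$ satisfy $|z-\theta'|\ge|\theta-\theta'|/2$, so $|A(z)|\ge2^{1-k}|A'(\theta)||z-\theta|$. The resultant of $A$ and $A'$ is a nonzero integer, so
\[
1\le|A'(\theta)|\bigl(\|A'\|_1M(A)\bigr)^{k-1}\le|A'(\theta)|\,2^{2\sigma(k-1)}.
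\]
Hence $|A(z)|\ge2^{-3\sigma^2}|z-\theta|$. The polynomial $A$ thus excludes from $\mathcal T$ only points within $2^{-7\sigma^2}$ of one of its roots.

For an integer $j\ge1$, at most $2^{(j+2)(j+1)}\le2^{6j^2}$ polynomials have their size in $[j,j+1)$, and each has at most $j$ roots. The excluded area is at most $\pi\sum_{j\ge1}j2^{-8j^2}<\pi/8$, while $D(0,1/2)$ has area $\pi/4$.
\end{proof}

\begin{Lemma}\label{lem:pair}
Let $z\in\mathcal T$ and let $\nu$ be a positive integer. There are two coprime, non-constant, irreducible polynomials $A_1,A_2\in\Z[X]$ of size $O(\nu)$ such that $|A_1(z)|\le2^{-\nu^2}$ and $|A_2(z)|\le2^{-\nu^2}$.
\end{Lemma}

\begin{proof}
Let $j\ge48$ be an integer. There are $2^{j^2}$ polynomials of degree less than $j$ with coefficients in $\{0,\dots,2^j-1\}$, and their values at $z$ lie in $D(0,2^{j+1})$. By comparing areas, we see that two of these values are within $2^{-j^2/4}$ of each other. The difference $F$ of the two polynomials is nonzero, has size at most $3j$, and satisfies
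\[
|F(z)|\le2^{-j^2/4}\le2^{-j\sigma(F)/12}.
\]
The size is additive and nonzero integers have modulus at least $1$. So some non-constant irreducible factor $A$ of $F$ satisfies $|A(z)|\le2^{-j\sigma(A)/12}$. As $z\in\mathcal T$, this forces $\sigma(A)\ge j/120$. Therefore
\[
j/120\le\sigma(A)\le3j,\qquad|A(z)|\le2^{-j^2/1440}.
\]
We obtain $A_1$ from $j=48\nu$ and $A_2$ from $j=400\cdot48\nu$. Then $\sigma(A_2)>\sigma(A_1)$, so the two irreducible polynomials are coprime.
\end{proof}

We next build a small polynomial with many roots modulo small primes. As in Davenport and Schmidt~\cite{DS69}, we impose irreducibility through Eisenstein's criterion. The roots modulo primes come from averaging over a pencil. Let $\mathcal A(P)$ be the set of pairs $(p,a)$ with $p$ prime, $P<p\le2P$ and $0\le a<p$.

\begin{Lemma}\label{lem:curve}
There are constants $C_1$ and $\nu_0$ with the following property. Let $\nu\ge\nu_0$ and $\nu^2\le P\le\nu^4$ be integers, and let $z$ be within $2^{-\nu^2}$ of a point $z_0\in\mathcal T$. Then there is a monic irreducible $Q\in\Z[X]$ such that
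\[
\sigma(Q)\le C_1\nu,\qquad|Q(z)|\le2^{-\nu^2/2},
\]
and $p$ divides $Q(a)$ for at least $N(P)/2$ pairs $(p,a)\in\mathcal A(P)$.
\end{Lemma}

\begin{proof}
Take $A_1,A_2$ from Lemma~\ref{lem:pair} at $z_0$. Let $k_1,k_2$ be their degrees and $k=k_1+k_2=O(\nu)$. Since $A_1$ and $A_2$ are coprime, the polynomials $X^jA_1$ for $0\le j<k_2$ and $X^jA_2$ for $0\le j<k_1$ form a basis $B_1,\dots,B_k$ of the rational polynomials of degree less than $k$. Let $Q^*$ be $X^{k_2}A_1$ divided by its leading coefficient. Each of $Q^*,B_1,\dots,B_k$ has norm $2^{O(\nu)}$, and modulus at most $2^{-\nu^2}$ at $z_0$.

Write $Q^*-(X^k+2)=\sum_jc_jB_j$, and let $c_j'$ be a multiple of $4$ nearest to $c_j$. For an integer $0\le\lambda<20P$, put
\[
Q_\lambda=X^k+2+\sum_jc_j'B_j+4\lambda A_1=Q^*+\sum_j(c_j'-c_j)B_j+4\lambda A_1 .
\]
By the first expression, $Q_\lambda$ is a monic integer polynomial congruent to $X^k+2$ modulo $4$. It is irreducible by Eisenstein's criterion. By the second expression and $P\le\nu^4$, we have $\|Q_\lambda\|_1\le2^{O(\nu)}$ and $|Q_\lambda(z_0)|\le O(\nu^4)2^{-\nu^2}$. In particular $\sigma(Q_\lambda)\le C_1\nu$ for an absolute constant $C_1$. Since $z,z_0\in\D$, we also have $|Q_\lambda(z)-Q_\lambda(z_0)|\le k\|Q_\lambda\|_12^{-\nu^2}$. So $|Q_\lambda(z)|\le2^{-\nu^2/2}$ if $\nu_0$ is large enough.

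Now choose $\lambda$ uniformly at random, and fix a prime $p\in(P,2P]$. The polynomial $A_1$ is primitive, so it has at most $k$ roots modulo $p$, and $k\le p/10$ if $\nu_0$ is large enough. For each of the other residues $a$, the condition $p\mid Q_\lambda(a)$ holds for exactly one class of $\lambda$ modulo $p$. This class has probability at least $1/p-1/(20P)\ge9/(10p)$. The expected number of roots of $Q_\lambda$ modulo $p$ is thus at least $0.81$. Summing over $p$, we find a value of $\lambda$ with at least $N(P)/2$ pairs.
\end{proof}

The last lemma shows that congruences at these pairs control the value at $z$. Its proof is a Liouville inequality.

\begin{Lemma}\label{lem:norm}
Let $Q\in\Z[X]$ be monic and irreducible, and let $\mathcal Z\subseteq\mathcal A(P)$ be a set of pairs $(p,a)$ with $p\mid Q(a)$. Let $s,\tau$ be positive integers with $s|\mathcal Z|\log P>2\tau\sigma(Q)$. Let $h\in\Z[X]$ satisfy $\deg h\le\tau$, $\|h\|_1\le2^\tau$ and
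\[
h^{[j]}(a)\equiv0\pmod{p^s}\qquad\text{for all $(p,a)\in\mathcal Z$ and $0\le j<2s$.}
\]
Then $|h(z)|\le4^\tau|Q(z)|^s$ for all $z\in\D$.
\end{Lemma}

\begin{proof}
We may assume $h\ne0$. Let $\theta$ be a root of $Q$, and let $\mathcal O$ be the ring of integers of $\mathbb Q(\theta)$. For $(p,a)\in\mathcal Z$, the map $\theta\mapsto a$ defines a ring homomorphism $\Z[\theta]\to\F_p$. Its kernel lies below a prime ideal $\mathfrak p$ of $\mathcal O$. This ideal contains $p$ and $\theta-a$, and its norm is at least $p$. Distinct pairs give distinct ideals.

For $0\le j<s$, Taylor's formula gives
\[
h^{[j]}(\theta)=\sum_{l\ge0}\binom{j+l}{j}h^{[j+l]}(a)(\theta-a)^l\in\mathfrak p^s,
\]
because the terms with $l<s$ are multiples of $p^s$ and the others are multiples of $(\theta-a)^s$. If $h^{[j]}(\theta)$ were nonzero, its norm would have modulus at least $P^{s|\mathcal Z|}$. But $\|h^{[j]}\|_1\le4^\tau$, so this modulus is at most
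\[
\prod_{Q(\theta')=0}4^\tau\max(1,|\theta'|)^\tau\le2^{2\tau\sigma(Q)}<P^{s|\mathcal Z|}.
\]
Hence $\theta$ is a root of $h$ of multiplicity at least $s$, and $h=Q^sh_1$ with $h_1\in\Z[X]$. Finally, Proposition~\ref{pro:mahler} gives $\|h_1\|_1\le2^{\sigma(h_1)}\le2^{\sigma(h)}\le4^\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Parameters.}
Let $\nu=\lfloor L^{1/4}\rfloor$, so that $\nu^4\le m$. Put
\[
\tau=5m+13,\qquad s=\lceil4\tau/\nu^2\rceil,\qquad P=C_2\nu^3.
\]
By Chebyshev's estimate, we can choose the integer constant $C_2\ge2$ so that $\frac12N(P)\log P>C_1\nu^3$. If $\nu<\max(\nu_0,C_2,2)$, then $L=O(1)$, and it suffices to store the rounded polynomials $g_\varphi$ of Proposition~\ref{pro:moroz}. Otherwise $\nu^2\le P\le\nu^4$, as Lemma~\ref{lem:curve} requires.

That lemma applies only near $\mathcal T$, so we use several shifts. Take $O(4^{\nu^2})$ points of $\D$ such that every point of $\D$ is within $2^{-\nu^2}$ of one of them. Let $u$ be one of these points, and let $\xi$ be uniform in $D(0,2)$. By Lemma~\ref{lem:typical}, $u-\xi\in\mathcal T$ with probability at least $1/32$. By a union bound, there is a set $\Xi\subset D(0,2)$ of $O(\nu^2)$ shifts with the following property: for every $u\in\D$, some $\xi\in\Xi$ brings $u-\xi$ within $2^{-\nu^2}$ of a point of $\mathcal T$. This set does not depend on $f$.

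\paragraph{The stored records.}
For each map $\varphi$ of Proposition~\ref{pro:moroz} and each $\xi\in\Xi$, round the coefficients of $2^{2m+6}g_\varphi(\xi+X)$ to the nearest Gaussian integers. Write the result as $G_1+iG_2$ with $G_1,G_2\in\Z[X]$. Since $\|g_\varphi(\xi+X)\|_1\le3^{m+2}2^{m+1}$, both $G_1$ and $G_2$ belong to
\[
\mathcal B=\{G\in\Z[X]:\deg G\le\tau,\ \|G\|_1\le2^{\tau-1}\}.
\]
For each $(p,a)\in\mathcal A(P)$, the \emph{record} $(\varphi,\xi,p,a)$ consists of the residues of $G_1^{[j]}(a)$ and $G_2^{[j]}(a)$ modulo $p^s$, for $0\le j<2s$. The memory is the list of all the records, and queries are answered by Algorithm~\ref{alg:query}.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{A point $x\in\D$, and access to the records of $f$}
\KwOut{A number $y$ with $|y-f(x)|\le2^{-m}$}
Choose $\varphi$ and $u\in\D$ with $x=\varphi(u)$\;
Choose $\xi\in\Xi$ such that $z=u-\xi$ is within $2^{-\nu^2}$ of a point of $\mathcal T$\;
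Choose $Q$ as in Lemma~\ref{lem:curve}, and a set $\mathcal Z$ of $\lceil N(P)/2\rceil$ pairs $(p,a)\in\mathcal A(P)$ with $p\mid Q(a)$\;
Read the records $(\varphi,\xi,p,a)$ for $(p,a)\in\mathcal Z$\;
Choose any $\widehat G_1,\widehat G_2\in\mathcal B$ that would produce these records\;
\Return $2^{-2m-6}\bigl(\widehat G_1(z)+i\widehat G_2(z)\bigr)$\;
\caption{Evaluation from residues}\label{alg:query}
\end{algorithm}

\paragraph{Correctness.}
The choice in line 5 is possible, since the true polynomials $G_1,G_2$ qualify. We have
\[
s|\mathcal Z|\log P>\frac{4\tau}{\nu^2}\,C_1\nu^3>2\tau\sigma(Q).
\]
So Lemma~\ref{lem:norm} applies to $h=\widehat G_1-G_1$ and to $h=\widehat G_2-G_2$. As $z\in\D$, it gives $|h(z)|\le4^\tau2^{-s\nu^2/2}\le1$ in both cases. The rounding of the coefficients changes the value at $z$ by at most $m+3$. The answer is therefore within $(m+5)2^{-2m-6}\le2^{-m-1}$ of $g_\varphi(u)$, which is within $2^{-m-1}$ of $f(x)$.

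\paragraph{Complexity.}
Since $s=O(m/\nu^2)$, a record has $O(s^2\log P)=O(m^2\nu^{-4}\log\nu)$ bits. As $\nu^4\le m$, it fits in $O(m\nu^{-4}\log\nu)$ cells of $m$ bits. A query reads $O(\nu^3/\log\nu)$ records, whose addresses depend only on $x$. This makes $O(m/\nu)=O(m/L^{1/4})$ probes.

There are $O(d/m)$ maps $\varphi$, $O(\nu^2)$ shifts and $O(\nu^6/\log\nu)$ pairs in $\mathcal A(P)$. The memory thus has $O(\nu^4d)=O(Ld)$ cells. \qed

\section{Characteristic two}\label{sec:two}

\subsection{Proof of Theorem~\ref{thm:two}(a)}

Take $\eta$, $\rho$ and $r$ as in Section~\ref{sec:prooflower}. If $r=0$, the constant polynomials give $2^{tw}\ge\frac23 2^m$, and we conclude as before. If $r\ge1$, choose $K=2^\kappa$ such that $n=rK$ satisfies $m/20<n\le m/10$. Let $\mu_0,\dots,\mu_{K-1}$ be the uniform distributions on the residue classes of $R$ modulo $T^\kappa$. Let $f$ be uniform among the polynomials of degree less than $n$ over $R$. We show that the conclusion of Lemma~\ref{lem:close} holds.

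Let $v$ be the $T$-adic valuation on $R$, with $v(0)=m$. Fix a function $y$ and a set $J$ of at least $3K/5$ classes. Draw $r$ independent uniform nodes in each class of $J$. Call them $x_1,\dots,x_{n'}$, where $n'=r|J|$, and put $V=\sum_{j<l}v(x_l-x_j)$. Let $\Phi$ be the expectation, over the nodes, of $2^{-V}$ times the indicator that $f(x_l)=y(x_l)$ for all $l$.

For fixed nodes, expand $f$ in a monic basis that begins with the Newton polynomials $\prod_{j<l}(X-x_j)$, for $1\le l\le n'$. Its coordinates are independent and uniform in $R$. Given the first $l-1$ of them, $f(x_l)$ takes a prescribed value with probability at most $2^{-m+\sum_{j<l}v(x_l-x_j)}$. Hence $\E\,\Phi\le2^{-mn'}$.

Suppose now that $f$ agrees with $y$ on a fraction at least $\rho$ of each class in $J$. All the nodes fall in the agreement sets with probability at least $\rho^{n'}$. Condition on this event, and fix a node $x$. Another node $x'$ of the same class satisfies
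\[
\E\,v(x-x')\le\kappa+\sum_{j\ge1}\min(1,2^{-j}/\rho)\le\kappa+\log(1/\rho)+2 .
\]
If $x'$ runs over one element of each other class, the valuations $v(x-x')$ add up to $\sum_{j=1}^\kappa(K2^{-j}-1)\le K-\kappa$. So the conditional mean of $V$ is at most $n'r(K+\log(1/\rho)+2)$. Recall that $rK\le m/10$ and $r\log(2^{14}/\rho)\le m/10$. Jensen's inequality then gives
\[
\Phi\ge\rho^{n'}2^{-mn'/5}\ge2^{-3mn'/10}.
\]

By Markov's inequality and a union bound over $J$, the input $f$ is $\rho$-close to $y$ with probability at most $2^K2^{-(7/10)(3/5)mn}\le2^{-mn/10}$. Moreover $16\eta Sw\le2^{-10}m^2\le mn/50$. The proof ends as in Section~\ref{sec:prooflower}. \qed

\subsection{Proof of Theorem~\ref{thm:two}(b)}

Let $s$ be the power of two with $s^2\le w<4s^2$. Put $m'=\lceil m/s\rceil=O(m/\sqrt w)$ and $k=\lceil\log m\rceil$. We represent the elements of $R$ by polynomials of degree less than $m$ in $T$, and we write
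\[
f=\sum_{0\le a,b<s}T^aX^bf_{a,b}(T^s,X^s),
\]
where $f_{a,b}\in\F_2[U,Y]$ has degree less than $m'$ in each variable. Let $F_{a,b}(U,Y_0,\dots,Y_{k-1})$ be the polynomial of degree at most one in each $Y_j$ such that
\[
F_{a,b}(U,Y,Y^2,\dots,Y^{2^{k-1}})=f_{a,b}(U,Y).
\]
Let $\F$ be a field of characteristic two with $(k+1)m'\le|\F|<2(k+1)m'$. For each point of $\F^{k+1}$, we store one record with the values of the $s^2$ polynomials $F_{a,b}$ at that point.

\paragraph{Correctness.}
Let $x(T)$ be the query. Since $x(T)^s=x(T^s)$, the value $f(x)$ modulo $T^m$ is determined by the polynomials $f_{a,b}(U,x(U))$ modulo $U^{m'}$. Let $y_j(U)$ be the remainder of $x(U)^{2^j}$ modulo $U^{m'}$. The polynomial
\[
H_{a,b}(U)=F_{a,b}\bigl(U,y_0(U),\dots,y_{k-1}(U)\bigr)
\]
is congruent to $f_{a,b}(U,x(U))$ modulo $U^{m'}$, and its degree is less than $(k+1)m'$. The query algorithm reads the records at the points $(\alpha,y_0(\alpha),\dots,y_{k-1}(\alpha))$ for $(k+1)m'$ distinct $\alpha\in\F$. It then recovers all the $H_{a,b}$ by interpolation.

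\paragraph{Complexity.}
A record has $s^2\log|\F|$ bits, so it fits in $O(\log m)$ cells. A query makes $O(km'\log m)=O(m\log^2m/\sqrt w)$ probes. There are $|\F|^{k+1}=2^{O(\log^2m)}$ records and $w\le m^2$, which gives the bound on the space. \qed

\end{document}
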